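# Cooperative Verification of Agent Interfaces with Perfect Privacy from Predistributed Keys

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact inference in a multiagent multiply sectioned Bayesian network (MSBN) relies on the d-sepset condition. The verification method of Xiang and Chen discloses partial information on the parents of shared nodes. We present an exact method that discloses only the verdict, to any coalition of agents of unlimited computing power. It assumes that agents follow the method and hold random keys issued in advance by a non-colluding system integrator. The method takes three round trips on the hypertree, and its total work is linear rather than quadratic in the number of agents. An interface of $k$ nodes carries $2k\lceil\log_2(d+1)\rceil+O(\log(dK))$ bits, where $d$ bounds the local number of parents of a shared node and $K$ is the total size of all interfaces. We show that exact verification with such privacy needs $2k$ bits, and that every method without keys leaks $\Omega(k)$ bits of information. Computational privacy remains possible without keys, under the decisional Diffie–Hellman assumption and with negligible error. When privacy is not required, $k+2$ bits suffice, which is within one bit of optimal for exact methods.

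**keywords:** Bayesian network, MSBN, multiagent, verification, privacy, communication complexity.

## 1 Introduction

Large systems for monitoring and diagnosis are often assembled from agents supplied by different vendors. The agents must combine uncertain knowledge to assess a common environment, yet each vendor has reason to keep its model secret. Multiagent MSBNs (MAMSBNs) serve this purpose (Xiang and Lesser, 2000). Each agent holds a Bayesian subnet and exchanges beliefs over shared variables with its neighbors on a hypertree. For inference to be exact, the parents of each shared node must lie together in one subnet. This is the *d-sepset condition*. Since no vendor sees the whole structure, agents have to check it jointly.

Several lines of work bear on this task. Distributed implementation of MSBN verification is discussed in (Geng and Xiang, 2000). The closest work is the method **VerifyDsepset** of Xiang and Chen (2002, Theorem 8; see also 2004). It decides the condition in $O(n^2(k^3s^2+kst))$ time for $n$ agents, interfaces of at most $k$ nodes, hypertree degree $s$ and local node degree $t$. For each shared node, its messages tell how many agents hold private parents and how the public parents are spread. Later work on privacy in MAMSBNs treats construction of the hypertree (Xiang and Srinivasan, 2016; Xiang and Alshememry, 2018). Cryptographic protection of belief propagation is studied in (Kearns et al., 2007).

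Secure computation offers general tools. With predistributed keys, any circuit can be evaluated privately (Beaver, 1991). Used directly on a hypertree, this sends traffic for every multiplication in the whole system over every link. Low communication per party is obtained in (Boyle et al., 2018) from fully homomorphic encryption. For functions of a sum, it is obtained from predistributed keys in (Orlandi et al., 2022; Keller et al., 2023; Eriguchi, 2024). The d-sepset condition, however, is not given as a function of a sum. Moreover, testing each shared node separately would reveal which nodes fail.

In this work, we express the condition by sums of locally known numbers. Each shared node receives a nonnegative *defect*, which vanishes exactly when the node meets the condition. Agents then test whether the total defect is zero without learning anything else. Table 1 lists the resulting methods, and Theorem 9 is the main result. Here $k_e$ is the size of the interface on hyperlink $e$, $K=\sum_e k_e$, and $d$ bounds the local number of parents of a shared node. The first three methods take $O(nkt)$ arithmetic operations in total.

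Table 1: Verification methods. Agents follow the method, and keys come from a non-colluding integrator. DDH is the decisional Diffie–Hellman assumption.

| Result | Requires | Error | Disclosure beyond the verdict | Traffic on $e$ |
|---|---|---|---|---|
| Theorem 5 | – | none | partial | $k_e+2$ bits |
| Theorem 9 | keys | none | none | $2k_e\lceil\log(d+1)\rceil+O(\log(dK))$ bits |
| Theorem 10 | keys | $\varepsilon$ | statistical distance $\le 2\varepsilon$ | $O(k_e\log(1/\varepsilon))$ bits |
| Theorem 11 | DDH | negligible | computationally none | $O(k_e)$ group elements |

We also prove lower bounds. Exact methods need $k_e+1$ bits, and methods with error at most $1/3$ need $\Omega(k_e)$ bits. Exact and perfectly private methods need $2k_e$ bits, and their traffic cannot be bounded in terms of interface size alone. Perfect privacy is impossible without keys.

Sections 2 and 3 give the background and the problem. Sections 4 and 5 develop the structural results, and Section 6 presents the private methods. Section 7 analyzes time and proves the lower bounds.

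## 2 Background on MAMSBNs

Only the graphical part of an MAMSBN is needed. We follow the definitions of (Xiang and Chen, 2002). Logarithms are to base 2.

**Definition 1** *Let $G$ be a connected directed graph that is the union of DAGs $G_0,\dots,G_{n-1}$ $(n\ge2)$, where $G_i$ is the subgraph of $G$ induced by a nonempty set $V_i$. Let $\Psi$ be a tree on $\{0,\dots,n-1\}$ such that, for every node $x$, the set $T_x=\{i:x\in V_i\}$ is connected in $\Psi$. Then $G$ is a **hypertree DAG union** with **hypertree** $\Psi$. Each edge $e=\{i,j\}$ of $\Psi$ is a **hyperlink**, with **interface** $I_e=V_i\cap V_j$.*

Agent $A_i$ knows $G_i$ and its own interfaces. A node $x$ is *public* if $|T_x|\ge2$ and *private* otherwise. We write $S_i$ for the set of public nodes in $V_i$, and $\pi(x)$ for the parents of $x$ in $G$.

**Definition 2** *A public node $x$ is a **d-sepnode** if $\pi(x)\subseteq V_i$ for some $i$. The union $G$ satisfies the **d-sepset condition**, or is **valid**, if all public nodes are d-sepnodes.*

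We root $\Psi$ at $A_0$ and call the direction towards the root *upstream*. The *top* of a subtree is its vertex nearest the root. The rooted hypertree with its interfaces is the *layout*.

Put $k_e=|I_e|\ge1$ and $K=\sum_e k_e$. A hyperlink $e$ lies in $T_x$ exactly when $x\in I_e$. For public $x$, the subtree $T_x$ has at least $|T_x|/2$ hyperlinks. Hence

$$\sum_i|S_i|=\sum_{x\text{ public}}|T_x|\le 2K. \tag{1}$$

## 3 The issue of private verification

A message that a public node has a private parent exposes part of a vendor's design. To rule out all such disclosures, we must say what agents can do and see.

As in (Xiang and Chen, 2002), the system integrator knows the layout but not the local DAGs. We allow it to give each agent a *key*. The keys are drawn afresh for each verification from a finite joint distribution that does not depend on the local DAGs. The integrator receives nothing and takes no further part. We count an agent's own coin tosses as part of its key. A method is *keyless* if the keys of different agents are independent, since each agent can then draw its own.

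Agents communicate in finitely many rounds, along hyperlinks only. A message is a function of the sender's local DAG, its key and the messages it has received. Whether a hyperlink carries a message in a given round, in which direction and of what length, is determined by the layout and the earlier messages on that hyperlink. Thus timing carries no information. The bit string sent on a hyperlink is its *transcript*, and the possible transcripts form a prefix-free set.

The last bit on every hyperlink is the common *verdict*, accept or reject. A method has *error* $\varepsilon$ if, for every union, the verdict is wrong with probability at most $\varepsilon$. It is *exact* if $\varepsilon=0$.

Agents follow the method, but any *coalition* $C$ of them may pool what they have seen. The *view* of $C$ consists of its members' keys and the messages they send and receive.

**Definition 3** *Two unions are **$C$-equivalent** if they have the same layout, have the same local DAG at each member of $C$, and are both valid or both invalid. A method is **perfectly private** if, for every coalition $C$, the view of $C$ has the same distribution on any two $C$-equivalent unions.*

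This is the usual notion of privacy against passive adversaries. No bound is placed on the size or the computing power of $C$.

## 4 Locating parents

### 4.1 Parent marks

Private and public parents can be treated together. For a public node $x$ and $i\in T_x$, let $P_i(x)$ consist of the public parents of $x$ in $G_i$, together with a symbol $*_i$ if $x$ has a private parent in $G_i$. The symbol $*_i$ belongs to no interface. The elements of

$$P(x)=\bigcup_{i\in T_x}P_i(x)$$

are the *marks* of $x$.

For a mark $p$, let $T_{x,p}=\{i\in T_x:p\in P_i(x)\}$. This is a nonempty subtree. Indeed, it is $\{i\}$ for $p=*_i$, and it is $T_x\cap T_p$ for public $p$, because local DAGs are induced subgraphs. For a hyperlink $e=\{i,j\}$ of $T_x$, we have

$$P_i(x)\cap P_j(x)=P_i(x)\cap I_e. \tag{2}$$

Two marks $p,p'$ of $x$ are *separated* if $T_{x,p}\cap T_{x,p'}=\emptyset$. The next proposition is an instance of the Helly property of subtrees (Golumbic, 1980).

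**Proposition 4** *For a public node $x$, the following are equivalent: (a) $x$ is a d-sepnode; (b) $P_i(x)=P(x)$ for some $i\in T_x$; (c) no two marks of $x$ are separated.*

Proof: Clearly (b) implies (a) and (c).

Assume (a), with $\pi(x)\subseteq V_j$. Let $i$ be the vertex of $T_x$ nearest to $j$. Each parent of $x$ lies together with $x$ in some $V_l$, and the path from $j$ to $l$ passes through $i$. So each parent lies in $V_i$, which gives (b).

Assume (c). If $P(x)$ is empty, (b) holds. Otherwise choose a mark $p$ for which the top $i$ of $T_{x,p}$ is deepest. Any other subtree $T_{x,p'}$ contains a vertex of $T_{x,p}$, and its top is no deeper than $i$. The path from that vertex to the top of $T_{x,p'}$ therefore passes through $i$. Hence $p'\in P_i(x)$, and (b) holds. □

### 4.2 Verification with one bit per shared node

We first give a method without keys or a privacy guarantee. For each interface node, an agent reports whether some mark occurs only downstream of the interface.

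**Algorithm 1 (CollectMarks)** *Each agent $A_i$ receives a set $M_e\subseteq I_e$ and an alarm bit on each downstream hyperlink $e$.*

1. *$A_i$ raises the alarm if it has received an alarm, or if*
   - *(a) some node lies in two of the received sets, or*
   - *(b) $x\in M_e$ and $P_i(x)\not\subseteq I_e$ for some $x$ and downstream $e$.*
2. *If $A_i$ has an upstream hyperlink $f$, it sends its alarm bit and a set $M_f$. This set consists of all $x\in I_f$ such that $x$ lies in a received set or $P_i(x)\not\subseteq I_f$.*
3. *The root accepts if it has not raised the alarm. The verdict is passed downstream.*

**Theorem 5** ***CollectMarks** is exact. It takes one round trip and sends $k_e+2$ bits on each hyperlink $e$.*

Proof: The cost is immediate. We claim that $x\in I_f$ lies in $M_f$ exactly when some $T_{x,p}$ lies wholly downstream of $f$. Let $i$ be the downstream end of $f$. By (2), a subtree $T_{x,p}$ containing $i$ lies wholly downstream of $f$ exactly when $p\notin I_f$. One avoiding $i$ does so exactly when it lies wholly downstream of one of the downstream hyperlinks of $i$, and that hyperlink then belongs to $T_x$. The claim follows by induction.

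If (a) occurs, two marks lie in different downstream branches. If (b) occurs, one mark lies wholly downstream of $e$ and another wholly upstream of it. In both cases $G$ is invalid by Proposition 4.

Conversely, let $p,p'$ be separated marks of $x$. If neither of the tops of their subtrees is an ancestor of the other, (a) occurs at the lowest common ancestor of the tops. Otherwise, suppose the top for $p$ is an ancestor of the top for $p'$. On the path down from the first to the second, let $i$ be the last vertex of $T_{x,p}$ and $e$ the next hyperlink. Then $T_{x,p'}$ lies wholly downstream of $e$, so $x\in M_e$. Also $p\in P_i(x)\setminus I_e$. Hence (b) occurs at $i$. □

## 5 Counting separated parents

In **CollectMarks**, an agent must read its incoming messages to act on them. Sums are easier to hide, since agents can add masked values without reading them. We therefore restate the d-sepnode condition in terms of sums.

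### 5.1 A quadratic identity

For $i\in T_x$, let $P_i^\uparrow(x)=\emptyset$ if $i$ is the top of $T_x$. Otherwise let $P_i^\uparrow(x)=P_i(x)\cap I_f$, where $f$ is the upstream hyperlink of $i$. Agent $A_i$ can compute this set alone.

Give each mark $p$ a weight $w_p$ in a commutative ring, and write $w(B)=\sum_{p\in B}w_p$. Define

$$u_{i,x}=w(P_i(x))-w(P_i^\uparrow(x)),\qquad \sigma_{i,x}=w(P_i(x))^2-w(P_i^\uparrow(x))^2, \tag{3}$$

and let $u_x$ and $\sigma_x$ be their sums over $i\in T_x$. Subtracting separator terms from cluster terms is familiar from decomposable models (Lauritzen, 1996). Applied to squares, it detects separated marks.

**Proposition 6** *For every public node $x$, we have $u_x=w(P(x))$ and*

$$u_x^2-\sigma_x=2\sum_{\{p,p'\}\text{ separated}}w_pw_{p'}.$$

Proof: By (2), a mark $p$ lies in $P_i(x)\setminus P_i^\uparrow(x)$ exactly when $i$ is the top of $T_{x,p}$. So each weight is counted once in $u_x$.

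Expand the squares over ordered pairs $(p,p')$ of marks, allowing $p=p'$. A pair contributes $w_pw_{p'}$ to $\sigma_{i,x}$ exactly when both marks lie in $P_i(x)$ and not both lie in $P_i^\uparrow(x)$. This says that $i$ is the top of the subtree $T_{x,p}\cap T_{x,p'}$. Hence $\sigma_x$ counts each unseparated ordered pair once and no separated pair, whereas $u_x^2$ counts every ordered pair once. □

As an example, take a hyperchain $\langle G_0,G_1,G_2,G_3\rangle$ in which all agents share $x$. Let $x$ have a parent $p$ in $G_0,G_1$ and a parent $p'$ in $G_2,G_3$. With unit weights, the values $u_{i,x}$ and $\sigma_{i,x}$ are both $(1,0,1,0)$. Then $u_x^2-\sigma_x=2$, which signals one separated pair. If $p'$ is added to $G_1$, the values become $(1,1,0,0)$ and $(1,3,0,0)$. Now $u_x^2-\sigma_x=0$, and $x$ is a d-sepnode.

### 5.2 The defect of a public node

Let all weights be the integer 1. Let $d\ge1$ be a publicly known integer with $|P_i(x)|\le d$ for all public $x$ and $i\in T_x$. Any bound on the local number of parents of a public node will do. If none is available, $d=\max_i|S_i|$ always works and depends only on the layout.

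In an invalid union, $u_x$ can be much larger than $d$. To keep messages short, we want the nonlinear part of the test to depend only on the remainder $m_x\in\{0,\dots,d\}$ of $u_x$ modulo $d+1$. We compensate with a linear penalty, and define the *defect* of $x$ as

$$\delta_x=m_x^2-\sigma_x+4d\,(u_x-m_x). \tag{4}$$

**Proposition 7** *Each defect is nonnegative, and $\delta_x=0$ if and only if $x$ is a d-sepnode. Moreover, $\sum_x\delta_x\le8d^2K$.*

Proof: If $u_x\le d$, then $\delta_x=u_x^2-\sigma_x$, and Propositions 4 and 6 give the first statement.

Suppose $u_x>d$. No $P_i(x)$ contains all $u_x$ marks, so $x$ is not a d-sepnode. From

$$\sigma_{i,x}=u_{i,x}\big(|P_i(x)|+|P_i^\uparrow(x)|\big)$$

we get $0\le\sigma_x\le2d\,u_x$. Also $u_x-m_x\ge d+1>m_x$, so $u_x-m_x>u_x/2$. Therefore $\delta_x>0$.

In both cases, $m_x^2\le4d\,m_x$ and $\sigma_x\ge0$ give $\delta_x\le4d\,u_x\le4d^2|T_x|$. The last statement follows from (1). □

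Since defects cannot cancel, a single test of their sum verifies all interfaces.

## 6 Private verification in a general hypertree

To *pool* values over a subtree, agents add them up on the way to its top, and the top passes the total back. Each hyperlink of the subtree carries one value in each direction. Poolings over different subtrees can share one round trip on $\Psi$.

To *share* an element of a finite abelian group among some agents, the integrator gives them uniformly random elements subject to having that sum. Any proper subset of the shares is uniform and independent of the shared element. Given that subset and the element, the other shares are uniform subject to their sum. Different sharings use independent randomness.

### 6.1 Testing a masked sum

Let $c\ge2$ and let $q$ be a prime. Let $\mathcal F$ be a linear space of functions $\mathbb Z_c\to\mathbb F_q$ that is closed under translation of the argument. For each public node $x$, let $\varphi_x\in\mathcal F$ be known to the integrator. Agent $A_i$ has inputs $b_i\in\mathbb F_q$ and $a_{i,x}\in\mathbb Z_c$ for $x\in S_i$. The agents wish to test whether

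$$D=\sum_i b_i+\sum_x\varphi_x\Big(\sum_{i\in T_x}a_{i,x}\Big)$$

is zero.

The algorithm below combines known devices: shared tables evaluated at masked arguments (Beaver, 1991; Ishai et al., 2013), masked sums (Keller et al., 2023; Eriguchi, 2024), and zero testing by a random multiple (Bar-Ilan and Beaver, 1989). The table for $x$ is shared only within $T_x$. This keeps its traffic local. It costs no privacy, because a coalition holding the whole table already knows all inputs for $x$.

**Algorithm 2 (TestMaskedSum)** *The integrator draws $r_{i,x}\in\mathbb Z_c$, $\rho_i\in\mathbb F_q$ and $\alpha\in\mathbb F_q\setminus\{0\}$ independently and uniformly. Put $r_x=\sum_{i\in T_x}r_{i,x}$ and $\rho=\sum_i\rho_i$. The key of $A_i$ consists of*

- *the masks $\rho_i$ and $r_{i,x}$ $(x\in S_i)$;*
- *for each $x\in S_i$, a share $f_{i,x}\in\mathcal F$ of the function $z\mapsto\varphi_x(z-r_x)$, shared within $T_x$;*
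- *shares $\alpha_i$ of $\alpha$ and $\beta_i$ of $\alpha\rho$, shared among all agents.*

*Agents cooperate as follows:*

1. *For each public $x$, pool $z_{i,x}=a_{i,x}+r_{i,x}$ over $T_x$, with total $z_x$.*
2. *Pool $y_i=b_i+\rho_i+\sum_{x\in S_i}f_{i,x}(z_x)$ over $\Psi$, with total $y$.*
3. *Add up $v_i=\alpha_iy-\beta_i$ towards the root. The root accepts if the total is zero. The verdict is passed downstream.*

**Proposition 8** ***TestMaskedSum** accepts if and only if $D=0$. It takes three round trips and sends $2k_e\lceil\log c\rceil+3\lceil\log q\rceil+1$ bits on hyperlink $e$. For fixed layout, parameters and functions $\varphi_x$, the joint distribution of a coalition's keys and all messages on all hyperlinks depends only on the coalition's inputs and the verdict.*

Proof: Since $z_x-r_x=\sum_ia_{i,x}$, we have $y=D+\rho$ and $\sum_iv_i=\alpha D$. Correctness follows from $\alpha\ne0$. Exactly $k_e$ of the subtrees $T_x$ contain $e$, which gives the cost.

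For the last statement, let $H$ be the set of agents outside the coalition $C$. We may assume $H\neq\emptyset$. Fix all inputs and condition on the keys of $C$. All messages are functions of the values $z_{i,x},y_i,v_i$, so it suffices to describe their distribution.

The coalition holds proper subsets of the shares of $\alpha$ and $\alpha\rho$. For each $x$, either it holds a proper subset of the shares $f_{i,x}$, or $T_x\subseteq C$ and the shared function involves only its own masks. Hence $\alpha$ and the masks $r_{i,x},\rho_i$ with $i\in H$ are still independent and uniform on their ranges. In particular, the $z_{i,x}$ with $i\in H$ are independent and uniform.

Condition further on all $r_{i,x}$ and all $f_{i,x}$. This leaves the joint distribution of $\alpha$ and $(\rho_i)_{i\in H}$ unchanged, and each $y_i$ is now $\rho_i$ plus a constant. So, given only the keys of $C$, the values $z_{i,x}$ and $y_i$ for $i\in H$, together with $\alpha$, are independent and uniform on their ranges. The values $z_{i,x},y_i,v_i$ of members of $C$ are determined by their keys, their inputs and the values $z_{i,x},y_i$ of $H$.

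Finally, condition on all random choices except the $\beta_i$ with $i\in H$. These shares are uniform subject to their sum. Thus the $v_i$ with $i\in H$ are uniform subject to

$$\sum_{i\in H}v_i=\alpha D-\sum_{i\in C}v_i.$$

The inputs of $H$ enter this description only through $\alpha D$. That value is zero on acceptance. On rejection it is uniform on $\mathbb F_q\setminus\{0\}$ and independent of the keys of $C$ and of all $z_{i,x},y_i$. □

### 6.2 Exact verification

The defect (4) has the form that **TestMaskedSum** requires.

**Algorithm 3 (VerifyDsepsetPrivately)** *Let $q$ be a prime with $8d^2K<q\le16d^2K$, which exists by Bertrand's postulate. Let $c=d+1$, let $\mathcal F$ consist of all functions $\mathbb Z_c\to\mathbb F_q$, and let $\varphi_x(m)=m^2-4dm$ for $m=0,\dots,d$.*

1. *Each agent $A_i$ computes (3) with unit weights and sets*
$$a_{i,x}=u_{i,x}\bmod c,\qquad b_i=\sum_{x\in S_i}(4d\,u_{i,x}-\sigma_{i,x})\bmod q.$$
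2. *Agents perform **TestMaskedSum**.*

**Theorem 9** *Let a hypertree DAG union, with $d$ as in Section 5.2, be populated by agents who follow **VerifyDsepsetPrivately** with keys from a non-colluding integrator.*

1. *The method accepts if and only if the d-sepset condition holds.*
2. *It is perfectly private, even if coalitions can read every hyperlink.*
3. *It takes three round trips, and the number of bits on hyperlink $e$ is at most*
$$2k_e\lceil\log(d+1)\rceil+3\lceil\log(16d^2K)\rceil+1.$$

Proof: The sum of the $a_{i,x}$ over $T_x$ is $m_x$ in $\mathbb Z_c$. By (4), $D$ is the residue of $\sum_x\delta_x$ modulo $q$. By Proposition 7, this integer lies in $[0,q)$ and is zero exactly when $G$ is valid.

The inputs of an agent depend only on its local DAG and interfaces. So $C$-equivalent unions give the same inputs to $C$ and the same verdict. All three statements now follow from Proposition 8. □

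The dependence on $d$ disappears when each public node is shared by only two agents, as in the digital system of (Xiang and Chen, 2002). For $x\in I_e$, let $a_{i,x}=1$ if $P_i(x)\not\subseteq I_e$ and $a_{i,x}=0$ otherwise. By (2) and Proposition 4, $x$ fails exactly when both of its bits are 1. Take $c=2$, a prime $q\in(2K,4K]$, $\varphi_x(m)=-m$ for $m=0,1$, and let $b_i$ be the number of bits of $A_i$ equal to 1. Then $D$ is twice the number of failing nodes. This gives an exact, perfectly private method with $2k_e+O(\log(2K))$ bits on $e$.

### 6.3 Verification with bounded error

If a small error is tolerated, random weights remove both $d$ and $K$ from the cost on every layout.

**Algorithm 4 (VerifyWithRandomWeights)** *Given $0<\varepsilon\le1/3$, let $c=q$ be a prime in $(3/\varepsilon,6/\varepsilon]$. Let $\mathcal F$ consist of the polynomials of degree at most 2 over $\mathbb F_q$.*

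1. *The integrator draws independent uniform elements $w_x,\gamma_x\in\mathbb F_q$ for each public node $x$, and $w_{*_i}\in\mathbb F_q$ for each agent. It adds $w_{*_i}$ and the $w_x,\gamma_x$ with $x\in S_i$ to the key of $A_i$.*
2. *Agents compute (3) with these weights and perform **TestMaskedSum** with*
$$a_{i,x}=u_{i,x},\qquad b_i=-\sum_{x\in S_i}\gamma_x\sigma_{i,x},\qquad\varphi_x(z)=\gamma_xz^2.$$

**Theorem 10** *Let agents follow **VerifyWithRandomWeights** with keys from a non-colluding integrator. A valid union is always accepted, and an invalid one is accepted with probability at most $\varepsilon$. Hyperlink $e$ carries at most $(2k_e+3)\lceil\log(6/\varepsilon)\rceil+1$ bits. The views of any coalition $C$ on two $C$-equivalent unions are identically distributed if the unions are valid, and are within total variation distance $2\varepsilon$ otherwise.*

Proof: By Proposition 6,

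$$D=2\sum_x\ \sum_{\{p,p'\}\text{ separated marks of }x}\gamma_xw_pw_{p'}.$$

The monomials are distinct and $q$ is odd. By Proposition 4, $D$ is the zero polynomial in the $\gamma$'s and $w$'s exactly when $G$ is valid. A nonzero polynomial of degree 3 over $\mathbb F_q$ vanishes at a uniform point with probability at most $3/q<\varepsilon$ (Schwartz, 1980). Proposition 8 gives the error and the cost.

Run two $C$-equivalent unions with the same $\gamma$'s and $w$'s. Given these values, Proposition 8 shows that the views are identically distributed whenever the verdicts agree. For valid unions they always agree. For invalid unions they disagree with probability at most $2\varepsilon$. □

### 6.4 Verification without an integrator

The identity of Proposition 6 has degree two, so additively homomorphic encryption can evaluate it. We use ElGamal encryption with a jointly held secret (Desmedt and Frankel, 1989) and the plaintext test of (Jakobsson and Juels, 2000).

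Let $g$ generate a group of prime order $q>(2dK)^2$, where $\log q$ grows with a security parameter and the size of the union is polynomial in that parameter. The *DDH assumption* says that $(g^a,g^b,g^{ab})$, for uniform $a,b$, cannot be distinguished in polynomial time from three independent uniform elements. Below, pooling multiplies, and operations on pairs are componentwise.

**Algorithm 5 (VerifyByEncryption)** *Each $A_i$ computes (3) with unit weights and draws uniform $\kappa_i,\alpha_i\in\mathbb F_q$.*

1. *Pool $g^{\kappa_i}$, with product $h$. Write $E(m)=(g^r,g^mh^r)$, with a fresh uniform $r$ at each use.*
2. *For each public $x$, pool $E(u_{i,x})$ over $T_x$, with product $U_x$.*
3. *Pool $E\big(-\sum_{x\in S_i}\sigma_{i,x}\big)\prod_{x\in S_i}U_x^{u_{i,x}}$, with product $Y$.*
4. *Pool $E(0)\,Y^{\alpha_i}$, with product $(R,R')$.*
5. *Multiply the values $R^{\kappa_i}$ towards the root. The root accepts if the product is $R'$. The verdict is passed downstream.*

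**Theorem 11** ***VerifyByEncryption** is keyless. It accepts every valid union, accepts an invalid one with probability $1/q$, and sends $4k_e+11$ group elements and one bit on hyperlink $e$. If agents follow the method and DDH holds, the views of any coalition $C$ on two $C$-equivalent unions are computationally indistinguishable.*

Proof: Put $\Delta=\sum_x(u_x^2-\sigma_x)$ and $\alpha=\sum_i\alpha_i$. By Propositions 4 and 6 and by (1), we have $0\le\Delta\le(\sum_xu_x)^2\le(2dK)^2<q$, and $\Delta=0$ exactly when $G$ is valid. The pairs $U_x$, $Y$ and $(R,R')$ encrypt $u_x$, $\Delta$ and $\alpha\Delta$. Hence

$$R'=g^{\alpha\Delta}\prod_iR^{\kappa_i}, \tag{5}$$

which gives the error. The five steps send $2$, $4k_e$, $4$, $4$ and $1$ elements on $e$.

For privacy, we may assume that some $j\notin C$. Consider an experiment that knows all inputs and obtains $R^{\kappa_j}$ from (5). It produces the same view, and uses $\kappa_j$ only through $g^{\kappa_j}$.

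Now replace each value $E(\cdot)$ generated outside $C$ by an independent uniform pair. Such a value can be computed from $(g^r,g^{r\kappa_j})$, its plaintext and the $\kappa_i$ with $i\neq j$. The same computation maps a uniform pair to a uniform pair. So each of the polynomially many replacements is undetectable under DDH.

After the replacements, the contributions from outside $C$ in Steps 2–4 are independent uniform pairs. The inputs outside $C$, and $\alpha_j$, then affect the view only through $\alpha\Delta$. This value is zero for a valid union. For an invalid union, $\alpha_j$ makes it uniform and independent of all other values used to form the view. The modified views on $C$-equivalent unions are therefore identically distributed. □

## 7 Complexity

### 7.1 Computation

Let $k=\max_ek_e$, and let $t\ge1$ bound the degree of a node in a local DAG. An agent can flag the nodes of an interface in $O(k_e)$ time. It then takes $O(t)$ operations to test $P_i(x)\subseteq I_e$ or to compute (3). Each received value and each evaluation of a share $f_{i,x}$ takes $O(1)$ further operations.

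By (1), agents therefore perform $O(Kt)=O(nkt)$ operations in total in each of Algorithms 1, 3 and 4. The arithmetic is on numbers of $O(\log(2dK))$ bits in Algorithm 3 and of $O(\log(1/\varepsilon))$ bits in Algorithm 4. The keys consist of $O(dK)$ and $O(K)$ such numbers, respectively. Algorithm 5 needs $O(nkt)$ operations and $O(K)$ exponentiations. For comparison, the bound for **VerifyDsepset** is $O(n^2(k^3s^2+kst))$.

### 7.2 Communication

The lower bounds use a family of unions that exists on every layout. Agent $A_i$ chooses a set $X_i\subseteq S_i$ and has two private nodes. The first is a parent of each node of $X_i$. The second is a child of every other node of $V_i$, which makes $G$ connected. There are no other arcs. We call these unions *simple*. They obey the bound $d=1$, and a simple union is valid exactly when the sets $X_i$ are pairwise disjoint.

Given a hyperlink $e$, let its two ends choose $X,Y\subseteq I_e$, and let all other sets be empty. The two sides of $e$ then form a two-party protocol that decides whether $X\cap Y=\emptyset$. We call this the *disjointness problem at $e$*. The classical bounds for disjointness apply to it.

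**Proposition 12** *For every layout and hyperlink $e$, with or without keys, an exact method sends at least $k_e+1$ bits on $e$ in some run. A method with error $1/3$ sends $\Omega(k_e)$ bits on $e$ in some run.*

Proof: Fix the keys of an exact method. If $(X,I_e\setminus X)$ and $(X',I_e\setminus X')$ have the same transcript on $e$, then so do $(X,I_e\setminus X')$ and $(X',I_e\setminus X)$. Both are then accepted, so $X=X'$. Thus there are at least $2^{k_e}$ accepting transcripts and one rejecting transcript. As they are prefix-free, one is longer than $k_e$.

For bounded error, treat all keys as public coins. Deciding disjointness of subsets of a $k_e$-element set with public coins and error $1/3$ needs $\Omega(k_e)$ bits (Kalyanasundaram and Schnitger, 1992). □

So Theorem 5 is within one bit of optimal on all hyperlinks at once. For fixed $\varepsilon$, Theorem 10 is optimal up to a constant factor.

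Exactness and perfect privacy together cost more. The next lemma adapts the principle that the transcripts on a cut must determine the inputs (Data et al., 2016). For a coalition $C$, write a simple union as $(\xi,\eta)$, where $\xi$ lists the sets chosen inside $C$ and $\eta$ those chosen outside. The *boundary* of $C$ consists of the hyperlinks with exactly one end in $C$.

**Lemma 13** *Let a method be exact and perfectly private, and let $C$ be a nonempty proper subset of the agents. Suppose that, for some keys $\omega$ of positive probability, the runs on $(\xi,\eta)$ and $(\xi',\eta')$ have the same boundary transcripts. Then, for every $\eta''$, the union $(\xi,\eta'')$ is valid if and only if $(\xi',\eta'')$ is valid.*

Proof: The two runs have the same verdict $b$, since it is part of the transcripts. Suppose that $b$ is the correct verdict for $(\xi,\eta'')$. By privacy, there are keys $\omega''$ of positive probability, agreeing with $\omega$ on $C$, under which $(\xi,\eta'')$ yields the same boundary transcripts.

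Run $(\xi',\eta'')$ with $\omega''$. By induction on rounds, agents in $C$ behave as on $(\xi',\eta')$ with $\omega$, and the others behave as on $(\xi,\eta'')$ with $\omega''$. The verdict is $b$, and it is correct by exactness. The same argument applies with the two given runs exchanged. So $b$ is correct for both of $(\xi,\eta'')$ and $(\xi',\eta'')$ or for neither. □

Lower bounds on per-party communication with predistributed keys are studied more generally in (Eriguchi and Hiwatashi, 2025). For hypertrees, the lemma gives the following directly.

**Theorem 14** *Consider any exact and perfectly private method.*

1. *For every layout and hyperlink $e$, it sends at least $2k_e$ bits on $e$ in some run.*
2. *On a hyperchain of $n\ge3$ agents whose interfaces all equal $\{x\}$, it sends more than $\log\log n-2$ bits on some hyperlink in some run.*

Proof: Fix keys of positive probability.

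(1) In the disjointness problem at $e$, suppose that $(X,Y)$ and $(X',Y')$ have the same transcript. By Lemma 13, applied to one side of $e$, the sets $X$ and $X'$ are disjoint from the same subsets of $I_e$. So $X=X'$, and likewise $Y=Y'$. There are thus $4^{k_e}$ prefix-free transcripts.

(2) Number the agents along the chain, and let $L=\lfloor\log(n-1)\rfloor$. For $0\le j<2^L$, let $e_j$ join $A_j$ and $A_{j+1}$. Consider $L+1$ runs. In run $\ell$ $(0\le\ell\le L)$, agent $A_j$ chooses $\{x\}$ if $0<j<2^L$ and $2^\ell$ divides $j$, and chooses $\emptyset$ otherwise.

Let runs $\ell<\ell'$ have equal transcripts on $e_a$ and on $e_b$, where $a<b$ and $\lfloor a/2^{\ell'}\rfloor=\lfloor b/2^{\ell'}\rfloor$. Put $C=\{a+1,\dots,b\}$. All members of $C$ choose $\emptyset$ in run $\ell'$. Apply Lemma 13, with $A_0$ as the only outside agent choosing $\{x\}$. It shows that all members of $C$ also choose $\emptyset$ in run $\ell$. Hence $\lfloor a/2^\ell\rfloor=\lfloor b/2^\ell\rfloor$. It follows that the two runs agree on at most a fraction $2^{\ell-\ell'}$ of the hyperlinks $e_j$.

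Since $\sum_{\ell<\ell'}2^{\ell-\ell'}<L+1$, there is a hyperlink on which fewer than $L+1$ pairs of runs agree. Suppose it shows $N$ distinct transcripts, with multiplicities $n_1,\dots,n_N$. Then $\sum_jn_j=L+1$ and $\sum_jn_j^2<3(L+1)$. The Cauchy–Schwarz inequality gives $N>(L+1)/3\ge(\log n)/3$. One of these transcripts has at least $\log N>\log\log n-2$ bits. □

By part 1, the term $2k_e$ obtained in Section 6.2, for $d=1$ or for nodes shared by two agents, is best possible. By part 2, some dependence on the size of the system is unavoidable in Theorem 9.

### 7.3 Disclosure without keys

Finally, we show that keys are needed. We apply the information-complexity argument for disjointness of Bar-Yossef et al. (2004), in the internal-information form used by Braverman (2012). Write $\mathrm{MI}$ for mutual information in bits.

**Theorem 15** *Let a keyless method have error $\varepsilon<1/2$. In the disjointness problem at $e$, put each node of $I_e$ independently into $X$ only, $Y$ only, or neither, with equal probabilities. The union is then always valid, and the transcript $M$ on $e$ satisfies*

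$$\mathrm{MI}(X;M\mid Y)+\mathrm{MI}(Y;M\mid X)\ge\frac{k_e}{3}\Big(1-2\sqrt{\varepsilon(1-\varepsilon)}\Big).$$

*In particular, the method is not perfectly private.*

Proof: View $X$ and $Y$ as bit vectors, and put $W_j=(X_{<j},Y_{>j})$. The chain rule and the independence of coordinates give

$$\mathrm{MI}(X;M\mid Y)=\sum_j\mathrm{MI}(X_j;M,Y_{<j}\mid Y_j,W_j)\ge\sum_j\mathrm{MI}(X_j;M\mid Y_j,W_j).$$

Taking the coordinates in reverse order gives $\mathrm{MI}(Y;M\mid X)\ge\sum_j\mathrm{MI}(Y_j;M\mid X_j,W_j)$.

Fix $j$ and a value of $W_j$. For bits $a,b$, let $Q_{ab}$ be the distribution of $M$ when $(X_j,Y_j)=(a,b)$ and $X_{>j},Y_{<j}$ are drawn conditionally on $W_j$. These two vectors are independent, as are the keys of the two sides. Hence $Q_{ab}(m)$ factors as $F_a(m)F'_b(m)$, and $Q_{00}(m)Q_{11}(m)=Q_{10}(m)Q_{01}(m)$.

Let $h$ denote the Hellinger metric, given by $h^2(Q,Q')=1-\sum_m\sqrt{Q(m)Q'(m)}$. Then $h(Q_{00},Q_{11})=h(Q_{10},Q_{01})$. We use the following fact from (Bar-Yossef et al., 2004): if a uniform bit selects one of $Q,Q'$, its mutual information with a sample from the selected distribution is at least $h^2(Q,Q')$.

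The event $Y_j=0$ has probability $2/3$ and makes $X_j$ uniform, and symmetrically for $X_j=0$. So, for the fixed value of $W_j$, the two terms for coordinate $j$ sum to at least

$$\tfrac23\big(h^2(Q_{00},Q_{10})+h^2(Q_{00},Q_{01})\big)\ge\tfrac13h^2(Q_{10},Q_{01})=\tfrac13h^2(Q_{00},Q_{11}).$$

Acceptance has probability at least $1-\varepsilon$ under $Q_{00}$ and at most $\varepsilon$ under $Q_{11}$. Applying the Cauchy–Schwarz inequality separately to accepting and rejecting transcripts gives $h^2(Q_{00},Q_{11})\ge1-2\sqrt{\varepsilon(1-\varepsilon)}$. Averaging over $W_j$ and summing over $j$ proves the bound. Perfect privacy would make its left side zero. □

## 8 Conclusion

The d-sepset condition is equivalent to the vanishing of a sum of nonnegative defects, each determined by sums of local counts. With keys from a non-colluding integrator, agents who follow the method can test this sum exactly, and no coalition learns more than the verdict. The method covers every hypertree DAG union covered by (Xiang and Chen, 2002), and it reduces the total work to $O(nkt)$ operations. Without keys, information must leak, although it can be hidden from polynomial-time coalitions under DDH.

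The communication bounds are tight to one bit for exact verification, and to a constant factor for private verification with fixed error. For exact and perfectly private verification, two gaps remain. We do not know whether the factor $\log(d+1)$ is needed on general layouts. On a hyperchain with one shared node, the cost lies between $\Omega(\log\log n)$ and $O(\log n)$ bits per hyperlink. As in the earlier method, the hypertree and the agreement of local DAGs on shared arcs are taken as given, and global acyclicity is a separate check.
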